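\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\epsilon}
\newcommand{\maxnorm}[1]{\lVert #1\rVert_{\max}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sign}

\title{Max-Norm Matrix Reconstruction Guarantees from Union Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foygel and Srebro showed that max-norm constrained least squares approximately reconstructs a bounded low-rank matrix from a number of entries linear in its dimensions, with no distributional assumption on the noise. We give a short, self-contained proof, using only scalar tail bounds and union bounds over averages of rank-one sign matrices. The argument treats sampling with and without replacement together. It also lowers the cubed logarithm in the sample complexity to a squared one, and removes it from the term that depends on the noise.
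\end{abstract}

\section{Introduction}

Suppose that $s$ random entries of a matrix $Y\in\R^{n\times m}$ are revealed, and that $Y$ lies within mean-squared distance $\sigma^2$ of a rank-$r$ matrix with entries in $[-1,1]$. The task is to predict all of $Y$ with mean-squared error at most $\sigma^2+\e$. The main result of \citet[Theorem~2]{FS} is that least squares, under constraints on the max-norm and the entry magnitudes, achieves this from
\begin{equation}\label{eq:FS}
s=\mathbf{O}\left(\frac{r(n+m)}{\e}\cdot\frac{\sigma^2+\e}{\e}\cdot\bigl(\log^3(1/\e)+\beta\bigr)\right)
\end{equation}
observations. The failure probability is at most $n^{-\beta}$ for sampling with replacement and $n^{-(\beta-2)}$ for sampling without replacement. Under the max-norm constraint alone, $\log^3(1/\e)$ becomes $\log^3(r/\e)$. (As usual, these logarithms are read as being at least $1$.) The noise may be any fixed matrix with entries of magnitude at most $\sqrt{rn/\log n}$.

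The hard part of \eqref{eq:FS} is its dependence on $\e$, which improves from $1/\e^2$ to essentially $1/\e$ as the noise vanishes. Foygel and Srebro obtain it from the theorem of \citet{SST} on smooth losses, whose proof passes through fat-shattering dimensions, Dudley's entropy integral and local Rademacher complexities. A separate combinatorial argument then handles sampling without replacement.

Here we avoid all of these steps. Because the constraint set is convex, it is enough to control a cross term and a quadratic term. The cross term is linear, so it only has to be checked on finitely many sign matrices. The quadratic term only has to be bounded from one side, and only up to a constant factor. Such a crude bound follows from counting the entries above each dyadic threshold, one threshold at a time. The individual devices are known, and Section~\ref{sec:prior} describes where they come from.

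\paragraph{Notation.}
We write $|X|_2$ for the Frobenius or Euclidean norm and $|X|_\infty$ for the largest entry magnitude. We assume $n\ge\max(m,2)$ and put $d=n+m$. The sample $S$ consists of $s$ uniformly random positions, drawn either with or without replacement. \emph{Every statement below holds in both cases.} For $f\in\R^{n\times m}$, let
\[
Pf=\frac1{nm}\sum_{i,j}f_{ij},\qquad P_Sf=\frac1s\sum_{(i,j)\in S}f_{ij},
\]
counting repetitions. In Section~\ref{sec:main}, all operations on matrices are entrywise. Thus $Pf^2=\frac1{nm}|f|_2^2$, and $P\{|f|>t\}$ is the fraction of entries exceeding $t$ in magnitude. The letter $C$ denotes a sufficiently large absolute constant.

\section{The Max-Norm and Sign Matrices}

\begin{definition}
The {\bf max-norm} $\maxnorm{X}$ is the minimum of $\max_i|u_i|_2\cdot\max_j|v_j|_2$ over all families of Euclidean vectors with $X_{ij}=\langle u_i,v_j\rangle$.
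\end{definition}

This is a norm, and $|X|_\infty\le\maxnorm X$ by Cauchy--Schwarz. Denote the set of rank-one sign matrices by
\[
\W=\bigl\{xy^T: x\in\{\pm1\}^n,\ y\in\{\pm1\}^m\bigr\},
\]
so that $\W=-\W$ and $|\W|\le 2^d$.

We need two classical facts, both of which also underlie the original proof. The first is a form of John's theorem \citep[see][]{LMSS}, and the second is Grothendieck's inequality, in the form used by \citet{SS}. For completeness we include the known proofs, following \citet{KW} and \citet{Krivine} respectively.

\begin{lemma}\label{lem:geometry}
For any $X\in\R^{n\times m}$ and $A>0$:
\begin{itemize}
\item[a.] $\maxnorm X\le\sqrt{\rank X}\cdot|X|_\infty$.
\item[b.] If $\maxnorm X\le A$, then $X\in 2A\conv\W$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $r=\rank X\ge1$ and write $X_{ij}=\langle a_i,b_j\rangle$, where the $a_i$ span $\R^r$. Choose a probability vector $p$ maximizing the determinant of $G=\sum_ip_ia_ia_i^T$; then $G$ is positive definite. The derivative of $\log\det((1-\tau)G+\tau a_ia_i^T)$ at $\tau=0$ is $a_i^TG^{-1}a_i-r$, and it cannot be positive. Hence $X_{ij}=\langle G^{-1/2}a_i,G^{1/2}b_j\rangle$, with $|G^{-1/2}a_i|_2^2\le r$ and $|G^{1/2}b_j|_2^2=\sum_ip_iX_{ij}^2\le|X|_\infty^2$.

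(b) Write $X_{ij}=A\langle u_i,v_j\rangle$ with unit vectors, padding the $u_i$ in one new coordinate and the $v_j$ in another. Let $c\in(\pi/4,\pi/2)$ solve $\sinh c=1$. Then
\[
u_i'=\bigoplus_{k\text{ odd}}\sqrt{c^k/k!}\;u_i^{\otimes k},\qquad
v_j'=\bigoplus_{k\text{ odd}}(-1)^{(k-1)/2}\sqrt{c^k/k!}\;v_j^{\otimes k}
\]
are unit vectors with inner product $\sin(cX_{ij}/A)$, so the angle between them is $\theta_{ij}=\pi/2-cX_{ij}/A$. Take a standard Gaussian vector $g$ in the span of these $d$ vectors, and set $W_{ij}=\sgn\langle g,u_i'\rangle\cdot\sgn\langle g,v_j'\rangle$. The two signs differ with probability $\theta_{ij}/\pi$, so $\E W=\frac{2c}{\pi A}X$. Thus $X\in\frac{\pi A}{2c}\conv\W\subseteq2A\conv\W$.
\end{proof}

\section{Reconstruction Guarantees}\label{sec:main}

For $0<B\le A$, let $\X(A,B)=\{X:\maxnorm X\le A,\ |X|_\infty\le B\}$, and consider the estimator
\begin{equation}\label{eq:est}
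\hat X\in\arg\min_{X\in\X(A,B)}\ \sum_{(i,j)\in S}(Y_{ij}-X_{ij})^2 .
\end{equation}
When $B=A$ the entrywise constraint is redundant. The two estimators of \citet{FS} are therefore the cases $A=B=\sqrt r$ and $A=\sqrt r$, $B=1$. Our guarantees hold for all minimizers simultaneously.

\begin{theorem}\label{thm:rank}
Let $r\ge1$ and $\e,\beta>0$. Let $Y=M+Z$, where $\rank M\le r$, $|M|_\infty\le1$ and $|Z|_\infty\le\sqrt{rn/\log n}$, and put $\sigma^2=\frac1{nm}|Z|_2^2$. Take $A=\sqrt r$ and $B\in\{1,\sqrt r\}$ in \eqref{eq:est}. If
\begin{equation}\label{eq:ranksize}
s\ge C\,\frac{r(n+m)}{\e}\left((1+\beta)\,\frac{\sigma^2+\e}{\e}+\log^2\Bigl(e+\frac{B^2}{\e}\Bigr)\right),
\end{equation}
then with probability at least $1-n^{-\beta}$, whether $S$ is drawn with or without replacement,
\begin{equation}\label{eq:goal}
\frac1{nm}|Y-\hat X|_2^2\le\sigma^2+\e .
\end{equation}
\end{theorem}

Up to the constant, \eqref{eq:ranksize} asks for no more observations than \eqref{eq:FS} when $B=1$, or than its $\log^3(r/\e)$ variant when $B=\sqrt r$. So Theorem~\ref{thm:rank} contains the whole of Theorem~2 of \citet{FS}. The rank serves only to place $M$ in the constraint set, and we prove the result in the following form.

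\begin{theorem}\label{thm:max}
Let $Y=M+Z$ with $M\in\X(A,B)$, put $\sigma^2=\frac1{nm}|Z|_2^2$, and let $\e,u>0$. Then \eqref{eq:goal} holds with probability at least $1-3e^{-u}$, provided that
\begin{equation}\label{eq:size}
s\ge\frac C\e\left(A^2d\log^2\Bigl(e+\frac{B^2}{\e}\Bigr)+A^2(d+u)\,\frac{\sigma^2+\e}{\e}+|Z|_\infty^2\,u\right).
\end{equation}
\end{theorem}

\begin{remark}
The variants in Remarks~2 and~3 of \citet{FS} are also special cases. If $|Z|_\infty=\mathbf O(\sqrt{r\log n})$, then $u=n/\log n+\log3$ gives failure probability $e^{-n/\log n}$, with no $\beta$ in the sample size. If only $\maxnorm M\le A$ is known, take $B=A$.
\end{remark}

Section~\ref{sec:sampling} proves the only fact about the sample that we use. Sections~\ref{sec:cross} and~\ref{sec:quad} apply it to the cross term and the quadratic term, uniformly over the set
\[
\D=\{\Delta\in R\conv\W:\ |\Delta|_\infty\le2B\},\qquad R=4A .
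\]
By Lemma~\ref{lem:geometry}b, this set contains all differences of two members of $\X(A,B)$. Section~\ref{sec:proof} combines the two bounds, and Section~\ref{sec:ind} adapts them to independent noise.

\subsection{Sampling with or without replacement}\label{sec:sampling}

\begin{lemma}\label{lem:tail}
Fix $v,b>0$ and matrices $f,h$ with $0\le h\le b$. Each of the following holds with probability at least $1-e^{-v}$:
\begin{align}
(P_S-P)f&\le P_Sf^2+Pf^2+v/s,\label{eq:tail}\\
P_Sh&\le2Ph+5bv/s,\label{eq:upper}\\
Ph&\le2P_Sh+5bv/s.\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
Every nonnegative matrix $g$ satisfies $\E\prod_{(i,j)\in S}g_{ij}\le(Pg)^s$. With replacement this is an equality. Without replacement it is Maclaurin's inequality: replacing the largest and smallest entries of $g$ by their mean cannot decrease the left side, and repeating this drives all entries to $Pg$.

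For real $x$ we have $e^{x-x^2}\le(1-x+x^2)^{-1}\le1+x+x^2$, by $e^y\ge1+y$ and the identity $(1-x+x^2)(1+x+x^2)=1+x^2+x^4$. Therefore
\[
\E\,e^{sP_S(f-f^2)}\le(1+Pf+Pf^2)^s\le e^{sP(f+f^2)},
\]
and Markov's inequality gives \eqref{eq:tail}. For $f=\pm h/(3b)$ we have $f^2\le h/(9b)$, so \eqref{eq:tail} implies $\pm(P_Sh-Ph)\le\frac13(P_Sh+Ph)+3bv/s$. Rearranging gives \eqref{eq:upper} and \eqref{eq:lower}.
\end{proof}

\subsection{Bounding the cross term}\label{sec:cross}

\begin{lemma}\label{lem:cross}
Fix a matrix $Q$ with $PQ^2\le\sigma^2$, and suppose $s\ge5|Q|_\infty^2u/\e$. With probability at least $1-2e^{-u}$,
\[
(P_S-P)(Q\Delta)\le4R\sqrt{\frac{(\sigma^2+\e)(d+u)}{s}}\qquad\text{for all }\Delta\in\D .
\]
\end{lemma}

\begin{proof}
By linearity it suffices to consider $\Delta=RW$ with $W\in\W$. Let $\lambda=\sqrt{(d+u)/(s(\sigma^2+\e))}$, and apply \eqref{eq:tail} to $f=\lambda QW$ with $v=d+u$. By a union bound, with probability at least $1-e^{-u}$,
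\[
(P_S-P)(QW)\le\lambda\,(P_SQ^2+PQ^2)+\frac{d+u}{\lambda s}\qquad\text{for all }W\in\W .
\]
By \eqref{eq:upper}, $P_SQ^2\le2\sigma^2+\e$ with probability at least $1-e^{-u}$. The right side above is then at most $4\lambda(\sigma^2+\e)$, as required.
\end{proof}

\subsection{Bounding the quadratic term}\label{sec:quad}

To tell whether most entries of $\Delta$ are above $3t$ or below $t$, it suffices to look at an average of roughly $R^2/t^2$ sign matrices. A union bound over these averages costs roughly $R^2d/t^2$. Since the threshold $t$ enters $P\Delta^2$ with weight $t^2$, every dyadic threshold contributes the same error, of order $R^2d/s$ up to a logarithm.

\begin{lemma}\label{lem:quad}
Suppose $s\ge C\bigl(A^2d\log^2(e+B^2/\e)+B^2u\bigr)/\e$. With probability at least $1-e^{-u}$,
\[
P\Delta^2\le96\,P_S\Delta^2+\e/2\qquad\text{for all }\Delta\in\D .
\]
\end{lemma}

\begin{proof}
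Let $J$ be the least positive integer with $81B^24^{-J}\le\e/4$, so that $J=\mathbf O(\log(e+B^2/\e))$. For each $t\in T=\{B/2,B/4,\dots,B/2^J\}$, put
\[
k_t=\Bigl\lceil\frac{4JR^2}{t^2}\Bigr\rceil\le\frac{5JR^2}{t^2},\qquad
\V_t=\Bigl\{\frac R{k_t}(W_1+\dots+W_{k_t}):\ W_1,\dots,W_{k_t}\in\W\Bigr\}.
\]
By \eqref{eq:lower} with $v=2k_td+u$, we have
\begin{equation}\label{eq:finite}
P\{|V|>2t\}\le2P_S\{|V|>2t\}+\frac{10k_td+5u}{s}\qquad\text{for all }t\in T,\ V\in\V_t,
\end{equation}
except with probability $\sum_t2^{k_td}e^{-2k_td-u}\le e^{-u}\sum_te^{-k_t}$. This is at most $e^{-u}$, since the $k_t$ are distinct positive integers. Fix a sample for which \eqref{eq:finite} holds.

Let $\Delta\in\D$ and $t\in T$. Write $\Delta=R\,\E W$ for a random $W\in\W$, and let $V\in\V_t$ be the average of $k_t$ independent copies of $RW$. Hoeffding's inequality \citep{Hoeffding} states that an average of $k$ independent variables in $[-R,R]$ is farther than $t$ from its mean with probability at most $2e^{-kt^2/(2R^2)}$. For $k=k_t$ this is at most $\eta=2\cdot4^{-J}$. So at every position,
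\[
\one\{|\Delta_{ij}|>3t\}-\eta\ \le\ \Pr\bigl(|V_{ij}|>2t\bigr)\ \le\ \one\{|\Delta_{ij}|>t\}+\eta .
\]
Taking the expectation of \eqref{eq:finite} over $V$ therefore gives
\begin{equation}\label{eq:level}
P\{|\Delta|>3t\}\le2P_S\{|\Delta|>t\}+3\eta+\frac{10k_td+5u}{s}.
\end{equation}

It remains to sum over $t$. Every $x\in[0,2B]$ satisfies
\[
x^2\le9B^24^{-J}+36\sum_{t\in T}t^2\,\one\{x>3t\}
\qquad\text{and}\qquad
\sum_{t\in T}t^2\,\one\{x>t\}\le\tfrac43x^2 .
\]
The first holds because either $x\le3B/2^J$ or $3t<x\le6t$ for some $t\in T$, and the second is a geometric series. Multiply \eqref{eq:level} by $36t^2$ and sum, using $\sum_tt^2\le B^2/3$ and $\sum_tt^2k_t\le5J^2R^2$:
\[
P\Delta^2\le96\,P_S\Delta^2+81B^24^{-J}+\frac{1800J^2R^2d+60B^2u}{s}.
\]
Each of the last two terms is at most $\e/4$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:rank} and \ref{thm:max}}\label{sec:proof}

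Let $X^*$ minimize $P(Y-X)^2$ over the compact convex set $\X(A,B)$, and let $Q=Y-X^*$. This matrix does not depend on $S$. Since $M\in\X(A,B)$, we have $PQ^2\le\sigma^2$ and $|Q|_\infty\le|Z|_\infty+2B$. Under \eqref{eq:size}, Lemmas~\ref{lem:cross} and~\ref{lem:quad} both apply, and the bound in Lemma~\ref{lem:cross} is at most $\e/384$. With probability at least $1-3e^{-u}$, both conclusions hold.

Put $\Delta=\hat X-X^*\in\D$. By convexity of $\X(A,B)$, the function $\tau\mapsto P(Q-\tau\Delta)^2$ is minimized over $[0,1]$ at $\tau=0$. By the definition of $\hat X$, also $P_S(Q-\Delta)^2\le P_SQ^2$. These two facts give, respectively,
\[
P(Q\Delta)\le0\qquad\text{and}\qquad P_S\Delta^2\le2P_S(Q\Delta).
\]
Consequently,
\begin{align*}
P(Y-\hat X)^2-PQ^2&=P\Delta^2-2P(Q\Delta)\\
&\le192\,P_S(Q\Delta)-2P(Q\Delta)+\e/2&&\text{by Lemma~\ref{lem:quad}}\\
&\le192\,(P_S-P)(Q\Delta)+\e/2&&\text{since }P(Q\Delta)\le0\\
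&\le\e&&\text{by Lemma~\ref{lem:cross}.}
\end{align*}
As $PQ^2\le\sigma^2$, this proves Theorem~\ref{thm:max}.

In the setting of Theorem~\ref{thm:rank}, Lemma~\ref{lem:geometry}a shows that $M\in\X(\sqrt r,B)$. Take $u=\beta\log n+\log3$, so that $3e^{-u}=n^{-\beta}$. Then $u\le(\beta+2)\log n$, whence $d+u\le(\beta+3)d$ and $|Z|_\infty^2u\le(\beta+2)rn$. Thus \eqref{eq:ranksize}, with a larger constant, implies \eqref{eq:size}.\qed

\subsection{Independent errors}\label{sec:ind}

The same proof recovers $M$ itself under independent noise. Let $M\in\X(A,B)$, and suppose the $\ell$th observation is $M_{i_\ell j_\ell}+Z_\ell$. Given the positions, let the $Z_\ell$ be independent, with mean-zero laws $\mathcal F_{i_\ell j_\ell}$. Let $\sigma^2<\infty$ be the average variance of the $nm$ laws $\mathcal F_{ij}$, and assume \eqref{eq:size} with some $b>0$ in place of $|Z|_\infty^2$.

Let $P$ and $P_S$ now average over a position together with its noise value, and let $Q$ denote that value. Lemma~\ref{lem:tail} still holds for square-integrable $f$: condition on the positions, and take $g_{ij}$ to be the mean of $e^{f-f^2}$ under $\mathcal F_{ij}$. In the proof of Lemma~\ref{lem:cross}, apply \eqref{eq:upper} to $\min(Q^2,b)$, which equals $Q^2$ on the sample unless $\max_\ell Z_\ell^2>b$. Finally, take $X^*=M$ in Section~\ref{sec:proof}, so that $P(Q\Delta)=0$. We obtain
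\[
\frac1{nm}|\hat X-M|_2^2\le\e\qquad\text{with probability at least }1-3e^{-u}-\Pr\bigl(\max_\ell Z_\ell^2>b\bigr).
\]
With $A=B=\sqrt r$, $b=rn/\log n$ and $u=\log(3n)$, this gives Theorem~3 of \citet{FS}. The upper limit on $s$ and the extra error factor that they need for sampling without replacement do not arise.

\section{Comparison to prior work}\label{sec:prior}

\subsection{Guarantees for the max-norm}

The proof of \citet{FS} starts from Lemma~\ref{lem:geometry}a and from the Rademacher complexity bound that \citet{SS} derive from Lemma~\ref{lem:geometry}b. It then applies Theorem~1 of \citet{SST}. That theorem is proved by converting Rademacher complexity into fat-shattering dimension, this into $\ell_\infty$ covering numbers, and these into $\ell_2$ covering numbers of a localized loss class. Dudley's integral leads back to Rademacher complexity, and the localization theorem of \citet{Bousquet} finishes the argument. Foygel and Srebro then pass to sampling without replacement by an induction on the multiplicities in the sample. Sections~\ref{sec:sampling}--\ref{sec:proof} replace everything in this chain after Lemma~\ref{lem:geometry}, with no symmetrization, chaining, or concentration inequality for suprema. The theorem of \citet{SST} is much more general: it covers nonnegative smooth losses and non-convex classes, and our argument does not.

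\citet{CZ} treat non-uniform sampling with independent sub-exponential noise. Their Theorem~3.1 gives an error of order $\max(B,\sigma)A\sqrt{d/s}$. This has no logarithm, but it calls for a sample size proportional to $1/\e^2$ even without noise, so it does not imply \eqref{eq:FS}. Their Theorem~3.2, for small noise, carries a factor $\log^3s$.

\subsection{Origins of the techniques}

Treating the cross term and the quadratic term separately, and asking only for a constant-factor lower bound on the latter, is the approach of \citet{Mendelson}. He assumes a small-ball condition, under which a single threshold suffices. No such condition holds here with dimension-free constants, since $\D$ contains matrices with one nonzero entry. This is why we use all dyadic thresholds.

Approximating a convex combination by a random average is Maurey's method \citep{Pisier}. The passage from \eqref{eq:finite} to \eqref{eq:level} is the argument by which \citet{SFBL} prove their margin bound for voting classifiers. Inequalities like \eqref{eq:tail} are familiar from the study of self-normalized sums \citep[e.g.][]{Delyon}, and comparing the two sampling schemes through exponential moments goes back to \citet{Hoeffding}.

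The closest relatives of Lemma~\ref{lem:quad} are the restricted isometry theorems of \citet{Bourgain}, \citet{HR} and \citet{BDJR}. These already combine Maurey approximations at several scales with level sets, and the last two have the same squared logarithm. They seek two-sided, nearly isometric estimates, and assemble the approximations from different scales into a joint description of each vector. Because we can afford a factor of $96$, we may count an entry at every threshold it exceeds, and the scales never interact. Recently, \citet{BIK} removed one logarithm for flat orthogonal transforms, by a longer argument that carries one entropy potential across all scales.

\section{Summary}

We proved the max-norm reconstruction guarantee of \citet{FS} from three ingredients:
\begin{itemize}
\item A scalar tail bound, valid with and without replacement.
\item A union bound over sign matrices for the cross term, and over their averages for the quadratic term.
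\item Convexity of the constraint set, which makes a constant-factor loss in the quadratic term harmless.
\end{itemize}
For fixed $\beta$, the resulting sample complexity is of order $r(n+m)\bigl(\sigma^2/\e^2+\log^2(e+B^2/\e)/\e\bigr)$. We have not optimized the constants, and we do not claim that the squared logarithm is best possible. One of its factors counts the thresholds, and the method of \citet{BIK} may remove it, at the price of a longer proof.

\end{document}
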